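\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[prop]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\vv}[1]{\mathbf{#1}}

\begin{document}

\title{On Gaussian Broadcast Channels with Action-Dependent States: Scalar Capacity Region and Multi-Antenna Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Gaussian channel with action-dependent state, the encoder writes on a medium, reads the whole noisy result, and writes again. We study two broadcast versions of this problem. In the first, the medium consists of one or more independent scalar subchannels, and the numbers of receivers and of writing phases are arbitrary. We show that layered dirty paper coding achieves the capacity region, and we prove a strong converse under per-block power constraints. The converse treats the noise of each write as an additional message. The second version has two phases, $r$ sources of write noise, $m$ antennas in the second phase, and $L\ge m+r$ single-antenna receivers with one action antenna each. The signal and write noise powers grow together. For almost all channel matrices we find the degrees-of-freedom region. The sum degrees of freedom equal $Lm/(m+r)$, whereas layered dirty paper coding attains at most $m$. For $m=r=1$, unit input gains and distinct integer state gains, the symmetric degrees of freedom equal $1-1/\SD$, where $\SD$ is the Katz--Tao sum-difference exponent of the gains. The arithmetic Kakeya conjecture is therefore equivalent to a statement about the capacity of these channels.
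\end{abstract}

\section{Introduction}

In \cite{Weissman}, Weissman considered an encoder that first chooses an action sequence, then observes the state that the actions produce, and finally chooses the channel input. In the Gaussian instance, the state is $S=A+W$, the output is $Y=S+X+Z$, and the input $X$ may depend on the entire state sequence. The capacity of this channel was found in \cite{Dikstein}, through its relation with the cooperative multiple access channel of \cite{SSV}.

Less is known when there are several receivers. Ahmadi and Simeone \cite{AS}, and independently Steinberg and Weissman \cite{SW}, solved the degraded broadcast channel with action-dependent states known \emph{causally}. Reference \cite{AS} considers the non-causal Gaussian model only for a single receiver, and notes that the non-causal broadcast problem is open. For that problem, Steinberg \cite{Steinberg13} gave inner and outer bounds, and the capacity region when the stronger receiver knows the state. Without actions, the Gaussian case is settled by dirty paper coding (DPC) \cite{Costa}, which achieves the interference-free region \cite{Steinberg05,Kim}, so that no new converse is needed. With actions, the interference-free region is out of reach, because the action is chosen before $W$ is known. To our knowledge, the Gaussian capacity region has been open even for two receivers and two phases. Models with more phases are treated in \cite{Kramer} for causal state information.

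This paper addresses the non-causal Gaussian broadcast problem in two settings. In Sec.~\ref{sec:scalar}, we determine the capacity region for scalar and parallel channels, with any number of receivers and of phases. The optimal scheme is a layered form of DPC. The main step is the converse. We cut each write noise into pieces, turn each piece into a virtual message for one receiver, and show that the actual and virtual messages together must fit in the capacity region of an ordinary broadcast channel.

In Sec.~\ref{sec:mimo}, we consider multiple antennas. For ordinary Gaussian broadcast channels, DPC remains optimal in this case \cite{WSS}. With actions, we show that layered DPC can lose an arbitrarily large factor. For a two-phase model with one action antenna per receiver, we find the degrees-of-freedom (DoF) region for almost all channel matrices. The optimal scheme uses the second phase to confine the write noise to a small set at all receivers at once. For a family of integer matrices, the symmetric DoF is given exactly by the sum-difference exponent of Katz and Tao \cite{KT,GR,Tao}. The closest model known to us is the network with a common helper of \cite{Duan}, which is studied there by means of DPC, mainly for large state power. Links between DoF and additive combinatorics are known for interference channels \cite{EO,WSV,SB}, where the sums involve independent variables. Here the input depends on the state, which leads to the Kakeya problem.

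The proofs borrow Bergmans' converse \cite{Bergmans}, the marginal utility functions of \cite{Tse}, the use of reverse hypercontractivity in \cite{LvHV}, alignment along monomials \cite{CJ,Motahari}, and the random projections and translates of \cite{GR}.

Logarithms are natural. Boldface letters denote sequences of length $n$. We write $X^k=(X_1,\dots,X_k)$ and $T_j^L=(T_j,\dots,T_L)$.

\section{Scalar and Parallel Broadcast Channels with Multiple Phases}\label{sec:scalar}

The model is described in Sec.~\ref{sub:model1} and its capacity region is given in Sec.~\ref{sub:cap}. Sec.~\ref{sub:ex1} specializes the result to two phases and two receivers.

\subsection{System Model}\label{sub:model1}

There are $K$ phases, $L$ receivers and $F$ subchannels. On subchannel $f$, the state starts from $\vv S_{0f}=0$ and evolves as
\begin{equation}
\vv S_{kf}=\vv S_{k-1,f}+\vv X_{kf}+\vv W_{kf},\qquad 1\le k<K.
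\end{equation}
Receiver $j$ observes $\vv Y_j=(\vv Y_{j1},\dots,\vv Y_{jF})$, where
\begin{equation}
\vv Y_{jf}=\vv B_f+\vv Z_{jf},\qquad \vv B_f=\vv S_{K-1,f}+\vv X_{Kf}.\label{eq:chan}
\end{equation}
The write noises $\vv W_{kf}$ and the receiver noises $\vv Z_{jf}$ have i.i.d.\ zero-mean Gaussian entries with variances $Q_{kf}>0$ and $N_{jf}>0$. They are independent of each other and of the messages. The inputs of the first $K-1$ phases are the actions.

The admissible powers form a nonempty compact convex set $\mathcal P\subset[0,\infty)^{K\times F}$ that is closed under decreasing entries. This includes separate constraints for each phase and a constraint on the total power.

\begin{defn}\label{def:code}
A code of length $n$ carries independent messages $M=(M_1,\dots,M_L)$, with $M_j$ uniform on a finite set $\mathcal M_j$. Its $k$th encoder maps $M$ and all sequences $\vv S_{k'f}$ with $k'<k$ into $(\vv X_{k1},\dots,\vv X_{kF})$. Its $j$th decoder maps $\vv Y_j$ into an estimate $\hat M_j$. The code meets the \emph{average} power constraint if $(n^{-1}\E\|\vv X_{kf}\|^2)_{k,f}\in\mathcal P$, and the \emph{per-block} constraint if $(n^{-1}\|\vv X_{kf}\|^2)_{k,f}\in\mathcal P$ always.

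A sequence of codes has rate $R=(R_1,\dots,R_L)$ if $n^{-1}\log|\mathcal M_j|\to R_j$ for all $j$. The capacity region $\mathcal C$ is the set of rates of sequences that meet the power constraint and have $\Pr[\hat M\ne M]\to0$.
\end{defn}

Equivalently, the inputs of phase $k$ are functions of $M$ and of the write noises of the earlier phases. The set $\mathcal C$ is closed, by a diagonal argument.

\subsection{Capacity Region}\label{sub:cap}

Consider one subchannel and omit its index. A \emph{Gaussian strategy} $\pi$ is a zero-mean jointly Gaussian law of the scalars
\[
X_1,\,W_1,\,X_2,\,W_2,\,\dots,\,W_{K-1},\,X_K
\]
in which each $W_k$ has variance $Q_k$ and is independent of the variables listed before it. Let $B$ be the sum of all these variables, and define
\begin{equation}
a_k=\var(B|X^{k-1},W^{k-1}),\qquad b_k=\var(B|X^{k},W^{k-1}),\qquad
\mathcal L=\bigcup_{k=1}^K[b_k,a_k].
\end{equation}
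We have $\var(B)=a_1\ge b_1\ge a_2\ge\dots\ge a_K\ge b_K=0$. Thus $[0,a_1]$ is divided into the \emph{signal intervals} $[b_k,a_k]$ and the \emph{noise intervals} $[a_{k+1},b_k]$.

List the receivers as $j_1,\dots,j_L$ in order of nondecreasing noise variance on this subchannel. Let $\mathcal R(\pi)$ be the set of vectors $R\ge0$ such that
\begin{equation}
R_{j_i}\le\int_{\mathcal L\cap[z_{i-1},z_i]}\frac{dz}{2(N_{j_i}+z)},\qquad 1\le i\le L,\label{eq:layers}
\end{equation}
for some thresholds $0=z_0\le z_1\le\dots\le z_L=a_1$. We add the index $f$ to these objects when needed. For weights $\mu_1,\dots,\mu_L\ge0$, let
\begin{equation}
u_f(z)=\max_{j}\frac{\mu_j}{2(N_{jf}+z)}.\label{eq:u}
\end{equation}

\begin{prop}\label{prop:cap}
Under either power constraint, the capacity region of the channel (\ref{eq:chan}) is
\begin{equation}
\mathcal C=\bigcup\ \bigl(\mathcal R_1(\pi_1)+\dots+\mathcal R_F(\pi_F)\bigr),\label{eq:region}
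\end{equation}
where the union is over Gaussian strategies with $(\E X_{kf}^2)_{k,f}\in\mathcal P$. For all weights $\mu\ge0$,
\begin{equation}
\sup_{R\in\mathcal C}\ \sum_j\mu_jR_j=\sup\ \sum_f\int_{\mathcal L_f}u_f(z)\,dz,\label{eq:wsr}
\end{equation}
with the supremum on the right taken over the same strategies. Under the per-block constraint, every sequence of codes with rate $R\notin\mathcal C$ has $\Pr[\hat M\ne M]\to1$.
\end{prop}

\begin{rem}
For $K=1$, this is the region of \cite{Bergmans,Tse}. For $K=2$ and $L=F=1$, it is the capacity in \cite{Dikstein}. For $K=2$, $F=1$ and zero action power, it is the interference-free region of \cite{Steinberg05,Kim}. The order of the receivers may change from one subchannel to another, so the channel need not be degraded. No time sharing appears in (\ref{eq:region}).
\end{rem}

We now prove achievability. The converse and (\ref{eq:wsr}) are proved in Appendix A. The subchannels are coded separately, so we consider one of them.

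Gram--Schmidt orthogonalization gives standard normal variables $E_1,\dots,E_K$, independent of each other and of the write noises, such that $X_k$ is linear in $(E^k,W^{k-1})$ and
\begin{equation}
B=\gamma_1E_1+c_1W_1+\gamma_2E_2+\dots+\gamma_KE_K,\qquad \gamma_k^2=a_k-b_k,\quad c_k^2Q_k=b_k-a_{k+1}.\label{eq:innov}
\end{equation}
If $\gamma_k=0$, we replace $E_k$ by zero, which does not change $B$ or increase any power. The thresholds cut each remaining signal interval into layers $[\beta,\alpha]$ of positive length, each belonging to one receiver. Write $\gamma_kE_k$ as a sum of independent Gaussian variables, one for each layer, with the lengths as variances. We take the layers from top to bottom.

Let $V$ be the variable of a layer $[\beta,\alpha]$ of receiver $j$, and let $\hat B$ be the sum of the terms of $B$ that precede it. The encoder knows $\hat B$ when it generates $V$. Also, $Y_j-\hat B-V$ is independent of $(\hat B,V)$ and has variance $\beta+N_j$. Costa's choice $U=V+\frac{\alpha-\beta}{\alpha+N_j}\hat B$ gives
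\begin{equation}
h(U|\hat B)-h(U|Y_j)=\frac12\log\frac{\alpha+N_j}{\beta+N_j}=\int_\beta^\alpha\frac{dz}{2(N_j+z)}.\label{eq:costa}
\end{equation}

To stack the layers, we use the following result \cite[Theorem 2 and its proof]{LA}. Fix a law of $(\vv S,\vv U,\vv Y)$ with positive conditional densities $p(\vv u|\vv s)$ and $p(\vv u|\vv y)$. Let $M'$ be uniform on $J$ values and independent of $\vv S$. There is a random codebook $\Theta$, independent of $(M',\vv S)$, and an encoder $\vv U=\vv U(M',\vv S,\Theta)$ such that $\vv U$ has density exactly $p(\vv u|\vv s)$ given $(M',\vv S)$. If $\vv Y$ has law $P_{\vv Y|\vv S,\vv U}$ given $(M',\vv S,\vv U,\Theta)$, then $M'$ can be decoded from $(\vv Y,\Theta)$ with error probability at most $\E\min\{1,J\,p(\vv U|\vv S)/p(\vv U|\vv Y)\}$.

Apply this to each layer, with state $\hat{\vv B}$, its own submessage and its own independent codebook. By induction, each sequence $\vv V$ is i.i.d.\ Gaussian and is independent of the messages, the write noises, and the earlier layers and their codebooks. The condition on $\vv Y$ therefore holds for every layer. By the law of large numbers, every rate below (\ref{eq:costa}) is achieved on that layer. Summing over the layers gives (\ref{eq:layers}).

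To meet the per-block constraint, run the scheme with each $X_k$ replaced by $(1-\epsilon)X_k$, and send zero whenever $n^{-1}\|\vv X_k\|^2$ would exceed the original $\E X_k^2$. This event has vanishing probability. The scaling leaves the conditioning in $a_k$ and $b_k$ unchanged, so these numbers tend to their original values as $\epsilon\to0$. Fixing a good realization of the codebooks completes the proof of achievability.

\subsection{A Two-Phase Example}\label{sub:ex1}

Take the Gaussian model of \cite[Sec.~II-C]{AS}, without state reconstruction, and add a second receiver. Thus $S=A+W$ and $Y_j=S+X+Z_j$, with powers $P_A,P_X>0$, write noise variance $Q$, and $N_1\le N_2$. For $\rho_1^2+\rho_2^2\le1$, let
\[
v=\bigl(\sqrt{P_A}+\rho_1\sqrt{P_X}\bigr)^2,\qquad q=\bigl(\sqrt Q-\rho_2\sqrt{P_X}\bigr)^2,\qquad p=(1-\rho_1^2-\rho_2^2)P_X .
\]
The signal intervals are $[0,p]$ and $[p+q,p+q+v]$. Using full power entails no loss, since $u$ is nonincreasing and hence $\int_{\mathcal L}u$ is nondecreasing in $p$ and $v$. With $\mathsf C(x)=\frac12\log(1+x)$, the capacity region is the union of the rate pairs that satisfy
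\begin{subequations}
\begin{align}
R_1&\le \mathsf C\Bigl(\frac{p_1}{N_1}\Bigr)+\mathsf C\Bigl(\frac{v_1}{N_1+p+q}\Bigr),\\
R_2&\le \mathsf C\Bigl(\frac{p-p_1}{N_2+p_1}\Bigr)+\mathsf C\Bigl(\frac{v-v_1}{N_2+p+q+v_1}\Bigr),
\end{align}
\end{subequations}
where $0\le p_1\le p$, $0\le v_1\le v$, and either $v_1=0$ or $p_1=p$. Hence the action serves the stronger receiver only when that receiver already has all of the fresh power $p$ of the second phase.

\section{Multi-Antenna Broadcast Channels}\label{sec:mimo}

We next show that layered DPC is no longer optimal with multiple antennas. After the model in Sec.~\ref{sub:model2}, generic channel matrices are treated in Sec.~\ref{sub:dof} and integer gains in Sec.~\ref{sub:kakeya}. An example follows in Sec.~\ref{sub:ex2}.

\subsection{System Model}\label{sub:model2}

There are two phases. In each channel use, the action is $A\in\mathbb R^L$, the write noise is $W\in\mathbb R^r$, and the input of the second phase is $X\in\mathbb R^m$. The state and the outputs are
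\begin{equation}
S_j=A_j+g_j^TW,\qquad Y_j=S_j+\psi_j^TX+Z_j,\qquad 1\le j\le L.\label{eq:mimo}
\end{equation}
The noises $W\sim\mathcal N(0,PI_r)$ and $Z_j\sim\mathcal N(0,1)$ are independent and i.i.d.\ over time. Each $A_j$, and the vector $X$, has average power at most $P$.

Put $s=m+r$ and $\phi_j=(\psi_j,g_j)\in\mathbb R^s$, and let $\Phi$ be the $L\times s$ matrix with rows $\phi_j^T$. We assume that $m,r\ge1$, that $L\ge s$, and that any $s$ rows of $\Phi$ are linearly independent. In particular, $A$ and $S$ determine $W$. Codes are as in Definition~\ref{def:code}: the action sequence is a function of $M$, and the input sequence is a function of $M$ and $\vv W$.

\begin{defn}
The DoF region $\mathcal D$ is the set of vectors $d\ge0$ for which there are achievable rates $R(P)$ with $\liminf_{P\to\infty}R_j(P)/(\frac12\log P)\ge d_j$ for all $j$. The symmetric DoF $d_{\rm sym}$ is the largest number $d$ with $(d,\dots,d)\in\mathcal D$.
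\end{defn}

The set $\mathcal D$ is closed, again by a diagonal argument.

\emph{Layered DPC} extends to this model as follows. There are finitely many independent Gaussian vectors, called layers, each assigned to a receiver and to a phase. The action is a linear function of the first-phase layers. The input is a linear function of all layers and of $W$. The layers within a phase are ordered arbitrarily, and $W$ is placed between the two phases. The rate of a layer is its mutual information with the output of its receiver, given everything that precedes it.

\subsection{Degrees-of-Freedom Region}\label{sub:dof}

\begin{prop}\label{prop:dof}
Suppose that the entries of $\Phi$ are algebraically independent over $\mathbb Q$, which holds for Lebesgue-almost every $\Phi$. Then the DoF region of the channel (\ref{eq:mimo}) is
\begin{equation}
\mathcal D=\Bigl\{d\in[0,1]^L:\ \sum_{j\in J}d_j\le m\ \text{ for every set $J$ of $m+r$ receivers}\Bigr\}.\label{eq:dof}
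\end{equation}
In particular, $d_{\rm sym}=m/(m+r)$ and the sum DoF is $Lm/(m+r)$.
\end{prop}

\begin{prop}\label{prop:dpc}
For every $\Phi$ as in Sec.~\ref{sub:model2}, the sum rate of layered DPC is at most $\frac m2\log P+O(1)$ as $P\to\infty$, where the constant depends only on $\Phi$.
\end{prop}

The proofs are in Appendices B and C. For generic matrices, layered DPC thus loses a factor of at least $L/(m+r)$ at high power. For $m=r=1$, a single informed antenna gives half a degree of freedom to every receiver, however many there are.

In the scheme that achieves (\ref{eq:dof}), the action $A_j$ carries $M_j$, and $X$ carries no message. The input is a nonlinear function of $W$, chosen so that each disturbance $\psi_j^TX+g_j^TW$ lies close to a set of about $P^{(1-d_j)/2}$ points.

\begin{rem}
In this scheme, and in that of Sec.~\ref{sub:kakeya}, the input depends only on the current value of $W$. Propositions~\ref{prop:dof} and \ref{prop:kakeya} therefore hold also with causal state information, as in \cite{AS,SW}. They hold as well when each $A_j$ is sent by a separate transmitter that knows only $M_j$, and $X$ is sent by a helper that knows only $W$, as in \cite{Duan}.
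\end{rem}

\subsection{Integer Gains and the Arithmetic Kakeya Conjecture}\label{sub:kakeya}

Let $L\ge2$, and let $g=(g_1,\dots,g_L)$ consist of distinct integers. The \emph{sum-difference exponent} $\SD(g)$ is the least constant such that
\begin{equation}
H(W')\le \SD(g)\,\max_jH(X'+g_jW')\label{eq:SD}
\end{equation}
for all integer random variables $X',W'$ with finite support, which may be dependent. It lies in $[1,2]$. In the notation of \cite{Tao}, it is $\SD(\{g_1,\dots,g_L\};\infty)$.

\begin{prop}\label{prop:kakeya}
Consider the channel (\ref{eq:mimo}) with $m=r=1$, $\psi_j=1$ and distinct integers $g_j$, so that $Y_j=A_j+g_jW+X+Z_j$. Then
\begin{equation}
d_{\rm sym}=1-\frac1{\SD(g)}.
\end{equation}
\end{prop}

The proof is in Appendix D. The arithmetic Kakeya conjecture states that the infimum of the sum-difference exponents over finite sets of rational slopes is one \cite{GR,Tao}. It implies the Kakeya conjecture in every dimension. The exponents are invariant under projective maps of the slopes and do not increase when slopes are added \cite{Tao}. The conjecture therefore says that $\SD(1,\dots,L)\to1$. By Proposition~\ref{prop:kakeya}, \emph{it holds if and only if the symmetric DoF of the channel with $g_j=j$ tends to zero as $L\to\infty$}.

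\subsection{A Three-Receiver Example}\label{sub:ex2}

Let $g=(1,2,3)$. Following an example of Ruzsa (see \cite{KT,Lemm}), let $(X',W')$ be uniform on $(0,0)$, $(-1,1)$ and $(3,-1)$. Each $X'+jW'$ merges two of the three points and has entropy $\log3-\frac23\log2$. This gives $d_{\rm sym}\ge\frac23\log_32>0.42$, whereas layered DPC gives at most $1/3$.

The exponent $\SD(1,2,3)$ is the classical constant $\SD(\{0,1,\infty\};-1)$, whose value is unknown. It lies between $1.77898$ \cite{Lemm} and $11/6$ \cite{KT}; see \cite{Farnamfar} for a recent refinement. Hence
\[
0.4378\le d_{\rm sym}\le 5/11 .
\]
By Proposition~\ref{prop:dof}, there are arbitrarily small perturbations of $\Phi$ that raise $d_{\rm sym}$ to $1/2$.

\section*{Concluding Remarks}

On scalar and parallel Gaussian channels, each write noise occupies an interval of the received power, and the rest is shared among the receivers as in an ordinary broadcast channel. This gives the capacity region for any number of phases. With multiple antennas, the write noise can be shaped for many receivers at once, and layered DPC can be far from optimal. In that setting we have determined only degrees of freedom. The exact capacity region remains open, as does the case with fewer action antennas than receivers.

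\appendices

\section*{Appendix A: Proof of Proposition \ref{prop:cap}}

We begin with two preliminary facts. If $N_{if}\le N_{jf}$, the ratio $(N_{if}+z)/(N_{jf}+z)$ is nondecreasing in $z$. Hence the maximizer in (\ref{eq:u}) can be chosen to move only forward in the list $j_1,\dots,j_L$ as $z$ grows. In particular, it changes finitely many times, and
\begin{equation}
\max_{R\in\mathcal R_f(\pi_f)}\sum_j\mu_jR_j=\int_{\mathcal L_f}u_f(z)\,dz.\label{eq:support}
\end{equation}
Thus (\ref{eq:wsr}) follows from (\ref{eq:region}).

The second fact is a form of Bergmans' converse. It allows the variables $T_j$ to be continuous and dependent.

\begin{lem}\label{lem:berg}
Let $0\le\mu_1\le\dots\le\mu_L$. Let $(T_1,\dots,T_L,\vv B_1,\dots,\vv B_F)$ be independent of the receiver noises, with $n^{-1}\E\|\vv B_f\|^2=\sigma_f<\infty$. Then
\[
\sum_j\mu_jI(T_j;\vv Y_j|T_{j+1}^L)\le n\sum_f\int_0^{\sigma_f}u_f(z)\,dz.
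\]
\end{lem}

\begin{IEEEproof}
Replace $N_{jf}$ by $\min_{i\ge j}N_{if}$. By data processing, this does not decrease the left side. It does not change $u_f$, because $\mu_i\ge\mu_j$ for $i\ge j$. We may therefore assume that $\vv Y_{j+1,f}$ equals $\vv Y_{jf}$ plus independent Gaussian noise.

Let $U_{jf}$ consist of $T_j^L$ and of all $\vv Y_{if'}$ with $i\ge j$ and $f'<f$, and let $U_{L+1,f}$ be constant. The chain rule and degradedness give
\begin{align*}
I(T_j;\vv Y_j|T_{j+1}^L)&=\sum_fI(T_j;\vv Y_{jf}|U_{j+1,f},\vv Y_{j1},\dots,\vv Y_{j,f-1})\\
&\le\sum_f\bigl[h(\vv Y_{jf}|U_{j+1,f})-h(\vv Y_{jf}|U_{jf})\bigr].
\end{align*}
Fix $f$. Put $z_0=0$, and define $z_j\in[0,\sigma_f]$ by $h(\vv Y_{jf}|U_{j+1,f})=\frac n2\log2\pi e(z_j+N_{jf})$. Then
\[
h(\vv Y_{jf}|U_{jf})\ge\tfrac n2\log2\pi e(z_{j-1}+N_{jf}).
\]
For $j=1$ this follows by conditioning on $\vv B_f$, and for $j>1$ it is the conditional entropy power inequality. Since $U_{jf}$ contains $U_{j+1,f}$, it follows that $z_{j-1}\le z_j$. Subchannel $f$ therefore contributes at most
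\[
n\sum_j\int_{z_{j-1}}^{z_j}\frac{\mu_j\,dz}{2(N_{jf}+z)}\le n\int_0^{\sigma_f}u_f(z)\,dz
\]
to the weighted sum.
\end{IEEEproof}

Now consider a sequence of codes with rate $R$, and let $\mathbb P$ be the law of all random variables. We treat two cases together. In case (i), the average constraint holds and the error probability vanishes. In case (ii), the per-block constraint holds and $\mathbb P[\hat M=M]\ge2\eta>0$ along a subsequence. We show that $R$ belongs to the right side of (\ref{eq:region}) in both cases.

\emph{Step 1: A Fano-type inequality.} In case (i), put $\tilde{\mathbb P}=\mathbb P$ and $\eta=1$. Fano's inequality gives
\begin{equation}
H(M_j|\vv Y_j)=o(n).\label{eq:fano}
\end{equation}

In case (ii), let $\mathcal E$ be the event that $\hat M=M$ has conditional probability at least $\eta$ given $M$ and the write noises. Then $\mathbb P[\mathcal E]\ge\eta$. Put $\tilde{\mathbb P}=\mathbb P[\,\cdot\,|\mathcal E]$.

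In both cases $\tilde{\mathbb P}\le\mathbb P/\eta$. Under $\tilde{\mathbb P}$, the average power constraint holds, and the receiver noises keep their law and their independence of the messages and write noises. From now on, entropies and expectations refer to $\tilde{\mathbb P}$ unless stated otherwise.

To replace (\ref{eq:fano}) in case (ii), we use Borell's reverse hypercontractivity \cite{Borell}. For independent copies $\vv Z',\vv Z''$ of a zero-mean Gaussian vector $\vv Z$, a Borel set $\mathcal O$ and $0<\epsilon<1$, it gives
\begin{equation}
\E\log\Pr\bigl[\sqrt{1-\epsilon}\,\vv Z'+\sqrt\epsilon\,\vv Z''\in\mathcal O\,\big|\,\vv Z'\bigr]\ge\epsilon^{-1}\log\Pr[\vv Z\in\mathcal O].\label{eq:borell}
\end{equation}
Decompose the noise of receiver $j$ in this way, and let $\vv Y'_j$ be its output without the term $\sqrt\epsilon\,\vv Z''$. Let $q(m_j|\vv y')$ be the probability that decoder $j$ outputs $m_j$ given $\vv Y_j'=\vv y'$. Applying (\ref{eq:borell}) for each value of the messages and write noises in $\mathcal E$ yields
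\[
H(M_j|\vv Y'_j)\le-\E\log q(M_j|\vv Y'_j)\le\epsilon^{-1}\log(1/\eta).
\]
So (\ref{eq:fano}) holds for the channel with noise variances $(1-\epsilon)N_{jf}$. In case (ii), Steps 3 and 4 are applied to that channel.

\emph{Step 2: The strategies.} For each $f$, form the matrix of the inner products $n^{-1}\E\langle\cdot,\cdot\rangle$ of the vectors $\vv X_{1f},\vv W_{1f},\dots,\vv X_{Kf}$. Under $\mathbb P$, the vector $\vv W_{kf}$ is independent of every earlier vector $\vv V$ in this list. Hence $n^{-1}\langle\vv W_{kf},\vv V\rangle\to0$ and $n^{-1}\|\vv W_{kf}\|^2\to Q_{kf}$ in mean square. Since $\tilde{\mathbb P}\le\mathbb P/\eta$, the same limits hold under $\tilde{\mathbb P}$.

Along a subsequence, the matrices therefore converge to the covariance matrices of Gaussian strategies $\pi_f$ with powers in $\mathcal P$. These strategies depend neither on $\epsilon$ nor on the weights chosen below.

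\emph{Step 3: The virtual messages.} Fix weights $\mu\ge0$, and label the receivers so that $\mu_1\le\dots\le\mu_L$. Cut every noise interval of every $\pi_f$ into finitely many pieces of positive length, on each of which a single receiver attains the maximum in (\ref{eq:u}). Noise intervals of length zero are ignored.

A piece $\ell$ has a phase $k$, a subchannel $f$, an interval $[\beta_\ell,\alpha_\ell]$ of length $\delta_\ell$, and a maximizing receiver $j(\ell)$. Write $N_\ell=N_{j(\ell)f}$. Order the pieces by phase, then by subchannel, and then from top to bottom.

Fix $k$ and $f$, and let $c$ be the coefficient of $W_k$ in (\ref{eq:innov}) for $\pi_f$. The lengths of the corresponding pieces add up to $c^2Q_{kf}$. Introduce vectors $\boldsymbol\Xi_\ell\sim\mathcal N(0,\delta_\ell I_n)$, independent of each other and of everything else, and put
\[
\vv D_\ell=\boldsymbol\Xi_\ell+\frac{\delta_\ell}{c^2Q_{kf}}\Bigl(c\vv W_{kf}-\sum_{\ell'}\boldsymbol\Xi_{\ell'}\Bigr).
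\]
Here and in the next display, $\ell'$ runs over the pieces with the same $k$ and $f$. The vectors $\vv D_\ell$ add up to $c\vv W_{kf}$. A covariance calculation shows that, under $\mathbb P$, they are independent with laws $\mathcal N(0,\delta_\ell I_n)$.

Under $\pi_f$, the conditional mean $\E[B|X^k,W^{k-1}]$ is a linear combination of $X^k$ and $W^{k-1}$. Let $\hat{\vv B}_{kf}$ be the same combination of the vectors of the code. The virtual message of piece $\ell$ is
\begin{equation}
\vv G_\ell=\hat{\vv B}_{kf}+\sum_{\ell'<\ell}\vv D_{\ell'}+\kappa_\ell\vv D_\ell,\qquad \kappa_\ell=\frac{\alpha_\ell+N_\ell}{\delta_\ell}.\label{eq:genie}
\end{equation}

We first bound the uncertainty of receiver $j(\ell)$ about $\vv G_\ell$. By Step 2, the normalized second moment of $\vv G_\ell-\vv Y_{j(\ell)f}$ tends to the variance of the same expression in the scalar model given by $\pi_f$. In that model, the expression is $(\kappa_\ell-1)D_\ell$ minus an independent variable of variance $\beta_\ell+N_\ell$. Since $\kappa_\ell-1=(\beta_\ell+N_\ell)/\delta_\ell$, its variance is $\kappa_\ell(\beta_\ell+N_\ell)$. The Gaussian maximum entropy bound gives
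\begin{equation}
h(\vv G_\ell|\vv Y_{j(\ell)})\le\tfrac n2\log\bigl(2\pi e\,\kappa_\ell(\beta_\ell+N_\ell)\bigr)+o(n).\label{eq:up}
\end{equation}

We next bound its entropy from below. Let $\mathcal F_\ell$ consist of $M$, all write noises of the phases before $k$, and the vectors $\vv D$ of all pieces before $\ell$. Then $\mathcal F_\ell$ determines $\vv G_\ell-\kappa_\ell\vv D_\ell$ and all earlier virtual messages. Under $\mathbb P$, it is independent of $\vv D_\ell$. Consequently,
\[
h(\vv D_\ell|\mathcal F_\ell)=\frac n2\log2\pi\delta_\ell+\frac{\E\|\vv D_\ell\|^2}{2\delta_\ell}-\E\,D\bigl(\tilde{\mathbb P}_{\vv D_\ell|\mathcal F_\ell}\big\|\mathbb P_{\vv D_\ell}\bigr).
\]
By the chain rule, the expected divergence is at most $D(\tilde{\mathbb P}\|\mathbb P)\le\log(1/\eta)$. Also, $n^{-1}\E\|\vv D_\ell\|^2\to\delta_\ell$. Since $\kappa_\ell^2\delta_\ell=\kappa_\ell(\alpha_\ell+N_\ell)$, we obtain
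\begin{equation}
h(\vv G_\ell|\mathcal F_\ell)\ge\tfrac n2\log\bigl(2\pi e\,\kappa_\ell(\alpha_\ell+N_\ell)\bigr)-o(n).\label{eq:low}
\end{equation}

\emph{Step 4: The weighted sum.} Let $T_j$ consist of $M_j$ and all $\vv G_\ell$ with $j(\ell)=j$. We write $h$ also for entropy with respect to the product of counting and Lebesgue measures. Since $\tilde{\mathbb P}\le\mathbb P/\eta$, we have $H(M_j^L)\ge n\sum_{i\ge j}R_i-o(n)$. Apply the chain rule to $T_j^L$, taking first the messages and then the virtual messages in the order of their pieces. This gives
\begin{equation}
h(T_j^L)\ge n\sum_{i\ge j}R_i+\sum_{\ell:\,j(\ell)\ge j}h(\vv G_\ell|\mathcal F_\ell)-o(n).\label{eq:chain}
\end{equation}
These entropies are finite, by (\ref{eq:low}) and the finiteness of the second moments. With $\mu_0=0$, we have
\begin{align*}
\sum_j\mu_jI(T_j;\vv Y_j|T_{j+1}^L)
&\overset{(a)}{\ge}\sum_j(\mu_j-\mu_{j-1})h(T_j^L)-\sum_j\mu_jh(T_j|\vv Y_j)\\
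&\overset{(b)}{\ge}n\sum_j\mu_jR_j+\sum_\ell\mu_{j(\ell)}\bigl[h(\vv G_\ell|\mathcal F_\ell)-h(\vv G_\ell|\vv Y_{j(\ell)})\bigr]-o(n)\\
&\overset{(c)}{\ge}n\sum_j\mu_jR_j+n\sum_\ell\frac{\mu_{j(\ell)}}2\log\frac{\alpha_\ell+N_\ell}{\beta_\ell+N_\ell}-o(n)\\
&\overset{(d)}{=}n\sum_j\mu_jR_j+n\sum_f\int_{[0,a_{1f}]\setminus\mathcal L_f}u_f(z)\,dz-o(n).
\end{align*}
Here ($a$) uses summation by parts and $h(T_j|\vv Y_j,T_{j+1}^L)\le h(T_j|\vv Y_j)$; ($b$) uses (\ref{eq:chain}), $\mu_j\ge\mu_{j-1}$, subadditivity and (\ref{eq:fano}); ($c$) uses (\ref{eq:up}) and (\ref{eq:low}); and ($d$) holds by the choice of $j(\ell)$.

Since $n^{-1}\E\|\vv B_f\|^2\to a_{1f}$, comparison with Lemma~\ref{lem:berg} yields
\begin{equation}
\sum_j\mu_jR_j\le\sum_f\int_{\mathcal L_f}u_f(z)\,dz\qquad\text{for all }\mu\ge0.\label{eq:all}
\end{equation}
In case (ii), we reach (\ref{eq:all}) by letting $\epsilon\to0$.

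\emph{Step 5: The region.} We claim that $\mathcal R_f(\pi_f)$ is the set of all $R'\ge0$ with $\sum_j\mu_jR'_j\le\int_{\mathcal L_f}u_f$ for every $\mu\ge0$. One inclusion follows from (\ref{eq:support}).

For the other, omit $f$, label the receivers so that $N_1\le\dots\le N_L$, and let $\mathcal L'=\mathcal L\cup[a_1,\infty)$. Given such an $R'$, choose $0=z_0\le\dots\le z_L$ successively so that
\[
R'_j=\int_{\mathcal L'\cap[z_{j-1},z_j]}\frac{dz}{2(N_j+z)}.
\]
Take $\mu_1=1$ and $\mu_{j+1}=\mu_j(N_{j+1}+z_j)/(N_j+z_j)$. Receiver $j$ then attains the maximum in (\ref{eq:u}) on $[z_{j-1},z_j]$, so that $\sum_j\mu_jR'_j=\int_{\mathcal L'\cap[0,z_L]}u$. This forces $z_L\le a_1$, which proves the claim.

Each $\mathcal R_f(\pi_f)$ is thus compact, convex and closed under decreasing entries, and so is their sum. By (\ref{eq:support}), (\ref{eq:all}) and the separation theorem, $R$ belongs to this sum. \hfill$\blacksquare$

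\section*{Appendix B: Proof of Proposition \ref{prop:dof}}

Write $\rho=\sqrt P$, and take $P$ large. Constants in $O(\cdot)$ do not depend on $P$ or $n$. Floors of vectors are taken entrywise.

\emph{Converse.} Fano's inequality gives $nR_j\le I(M;\vv Y_j)+o(n)$, and the power constraints give $h(\vv Y_j)\le n\log\rho+O(n)$. Hence, for large $n$,
\begin{equation}
h(\vv Y_j|M)\le n(\log\rho-R_j)+O(n).\label{eq:single}
\end{equation}
Since $h(\vv Y_j|M)\ge h(\vv Z_j)\ge0$, we obtain $d_j\le1$.

Let $|J|=s$, and let $\Phi_J$ be the corresponding submatrix. In each channel use, $\Phi_J^{-1}(Y_J-A_J)$ equals $(X,W)$ plus noise of bounded variance. So $h(\vv W|\vv Y_J,M)\le O(n)$, and
\[
\sum_{j\in J}h(\vv Y_j|M)\ge h(\vv Y_J|M)=I(\vv W;\vv Y_J|M)+h(\vv Z_J)\ge nr\log\rho-O(n).
\]
Together with (\ref{eq:single}), this gives $\sum_{j\in J}d_j\le s-r=m$.

\emph{Achievability.} The following lemma turns a finite set of digits into a scheme. It applies to every $\Phi$ as in Sec.~\ref{sub:model2}. For $\zeta\in\mathbb R^s$, let $w(\zeta)$ denote its last $r$ coordinates.

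\begin{lem}\label{lem:digits}
Let $\zeta,\zeta'$ be independent and uniform on a finite set $\mathcal Z\subset\mathbb R^s$. Suppose that, for some $b>1$ and $\delta_1,\dots,\delta_L\ge0$:
\begin{enumerate}
\item[(A)] $\Pr[w(\zeta-\zeta')\in V]\le b^{-(r-\dim V)}$ for every linear subspace $V\subseteq\mathbb R^r$;
\item[(B)] $\phi_j^T\zeta$ takes at most $b^{\delta_j}$ values, for every $j$.
\end{enumerate}
Then the vector with entries $\max\{1-\delta_j,0\}$ belongs to $\mathcal D$.
\end{lem}

\begin{IEEEproof}
Let $u=\lceil\log\rho/\log b\rceil$ and $\rho'=\rho/(u\max_{\mathcal Z}\|\zeta\|)$. Take $\theta_1,\dots,\theta_u$ uniform on $[0,\rho']$ and digits $\zeta_i,\zeta_i'$ uniform on $\mathcal Z$, all independent. Put $\lambda=\sum_i\theta_i\zeta_i$ and $\lambda'=\sum_i\theta_i\zeta'_i$. Note that $\|\lambda\|\le\rho$.

We bound the probability of a collision $\lfloor w(\lambda)\rfloor=\lfloor w(\lambda')\rfloor$. The span of the vectors $\Delta_i=w(\zeta_i-\zeta'_i)$ belongs to a finite family of subspaces that depends only on $\mathcal Z$. By (A), it equals a given subspace of dimension $k$ with probability at most $b^{-u(r-k)}\le\rho^{-(r-k)}$.

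Condition on digits with this span. Choose $k$ linearly independent vectors $\Delta_i$, and condition also on the remaining $\theta_i$. A collision requires $\|\sum_i\theta_i\Delta_i\|_\infty<1$. This confines the $k$ free coefficients to a set of volume $O(1)$, which has probability $O((\rho')^{-k})$.

The collision probability is therefore $O(u^r\rho^{-r})$. Fix $\theta_1,\dots,\theta_u$ for which this bound holds. By the Cauchy--Schwarz inequality, the set $\Omega\subset\mathbb Z^r$ of values of $\lfloor w(\lambda)\rfloor$ has at least $c\rho^r/u^r$ elements, for a constant $c>0$. For each $\omega\in\Omega$, choose a value $\lambda_\omega$ of $\lambda$ with $\lfloor w(\lambda_\omega)\rfloor=\omega$.

Let $t=\lceil\rho\rceil$, so that $\Omega\subset[-t,t]^r$. Translate $\Omega$ by a uniformly random integer vector in $[-t,2t)^r$. The translate contains any given integer point of $[0,t)^r$ with probability $|\Omega|/(3t)^r$. By the union bound, some $O(u^{r+1})$ translates cover all these points. We can thus write
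\[
\lfloor W\rfloor=t\lfloor W/t\rfloor+\tau+\omega,
\]
where $\omega\in\Omega$ and $\tau$ are functions of $W$, and $\tau$ takes $O(u^{r+1})$ values.

In each channel use, let $X$ be the first $m$ coordinates of $\lambda_\omega$. Then $\|X\|^2\le P$, and
\[
\psi_j^TX+g_j^TW=\phi_j^T\lambda_\omega+g_j^T\bigl(t\lfloor W/t\rfloor+\tau\bigr)+O(1).
\]
By (B), the first term on the right takes at most $b^{u\delta_j}$ values. The second term has entropy $O(\log u)$, because $W/t$ has bounded variance. For discrete $D$ and any $N$ with a density, we have $h(D+N)\le H(D)+h(N)$. It follows that
\[
h(Y_j-A_j)\le\delta_j\log\rho+O(\log\log\rho).
\]
The channel from $A_j$ to $Y_j$ is now memoryless, with additive noise independent of the input. With $A_j\sim\mathcal N(0,P)$, it supports the rate
\[
I(A_j;Y_j)\ge h(A_j)-h(Y_j-A_j)\ge(1-\delta_j)\log\rho-O(\log\log\rho).
\]
This holds for all receivers simultaneously.
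\end{IEEEproof}

We now construct the digits. For $m=r=1$ and rational slopes, similar sets of polynomials are used in \cite[Sec.~4]{Tao}.

Let $d$ belong to the right side of (\ref{eq:dof}), and put $\delta_j=1-d_j\in[0,1]$. Label the receivers so that $\delta_1\le\dots\le\delta_L$. Then $\delta_1+\dots+\delta_s\ge r$.

Let $T$ consist of the first $s$ rows of $\Phi$, and write the remaining rows as $CT$. The matrix $C$ has $\nu=(L-s)s$ entries. The $Ls$ entries of $C$ and $T^{-1}$ generate the same field as the $Ls$ entries of $\Phi$, so they too are algebraically independent. Let $\mathbb F\subset\mathbb R$ be the field generated by the entries of $C$, and let $\Pi$ consist of the last $r$ rows of $T^{-1}$. The entries of $\Pi$ are algebraically independent over $\mathbb F$.

For positive integers $t$ and $q$, let $\mathcal A(t,q)\subset\mathbb F$ be the set of polynomials in the entries of $C$ that have degree less than $t$ in each entry and integer coefficients in $[0,q)$. It has $q^{t^\nu}$ elements. For $q\ge2$, put $q_j=\lceil q^{\delta_j}\rceil$, $b=q^{t^\nu}$ and
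\[
\mathcal Z=\{T^{-1}y:\ y_i\in\mathcal A(t,q_i)\text{ for }1\le i\le s\}.
\]

For $\zeta=T^{-1}y$, the number $\phi_j^T\zeta$ is $y_j$ if $j\le s$, and is an entry of $Cy$ otherwise. In both cases it belongs to $\mathcal A(t+1,sq_j)$. This set has at most $(2sq^{\delta_j})^{(t+1)^\nu}$ elements. Given $\epsilon>0$, that number is at most $b^{\delta_j+\epsilon}$ if we take first $t$ and then $q$ large. So (B) holds with $\delta_j+\epsilon$ in place of $\delta_j$.

To verify (A), let $V$ have dimension $k<r$. The set $\mathcal K=\{y\in\mathbb F^s:\Pi y\in V\}$ is a vector space over $\mathbb F$. Suppose that it contains $k+1$ linearly independent vectors, and let them be the columns of a matrix $\Upsilon$. The determinant of the first $k+1$ rows of $\Pi\Upsilon$ is a polynomial over $\mathbb F$ in the entries of $\Pi$. It is not the zero polynomial, since $\Upsilon$ has a left inverse. By algebraic independence, its value is nonzero. This contradicts $\dim V=k$.

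Hence $\dim_{\mathbb F}\mathcal K\le k$, and the elements of $\mathcal K$ are determined by some set $I$ of at most $k$ coordinates. Given $y'$ and the coordinates of $y$ in $I$, at most one $y$ satisfies $y-y'\in\mathcal K$. Therefore
\[
\Pr[w(\zeta-\zeta')\in V]\le\prod_{i\le s,\ i\notin I}b^{-\delta_i}\le b^{-(r-k)},
\]
where we used $\delta_1+\dots+\delta_s\ge r$ and $\delta_i\le1$.

Applying Lemma~\ref{lem:digits} and letting $\epsilon\to0$ gives $d\in\mathcal D$. The values of the symmetric and sum DoF follow by averaging the constraints in (\ref{eq:dof}). \hfill$\blacksquare$

\section*{Appendix C: Proof of Proposition \ref{prop:dpc}}

Let $\Sigma$ be the covariance of $(X,W)$ given the first-phase layers, and let $\Gamma$ be the covariance of $X$ given these layers and $W$. By the chain rule, the first-phase layers of receiver $j$ have total rate at most the mutual information between $Y_j$ and all first-phase layers. This is at most
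\begin{equation}
\tfrac12\log P-\tfrac12\log(1+\phi_j^T\Sigma\phi_j)+O(1).\label{eq:first}
\end{equation}
Replacing each output by $(Y_1,\dots,Y_L)$ and using the chain rule again, we find that the second-phase layers have total rate at most $\frac12\log\det(I+\Gamma)+O(1)$.

Since $W$ is independent of the layers, $\Sigma$ has a unit eigenvector $v$ with eigenvalue at least $P$. Thus $\phi_j^T\Sigma\phi_j\ge P(\phi_j^Tv)^2$. Any $s$ rows of $\Phi$ are independent, so $|\phi_j^Tv|$ exceeds a positive constant, depending only on $\Phi$, for all but at most $s-1$ receivers. Let $J$ be a set of $s$ receivers that contains the exceptions. For $j\notin J$, the bound (\ref{eq:first}) is at most a constant.

For the receivers in $J$, Hadamard's inequality and the Schur complement formula give
\[
\prod_{j\in J}(1+\phi_j^T\Sigma\phi_j)\ge\det(I+\Phi_J\Sigma\Phi_J^T)\ge c\det(I+\Sigma)\ge cP^r\det(I+\Gamma),
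\]
where $c>0$ depends only on $\Phi$. The first-phase rates therefore add up to at most $\frac{s-r}2\log P-\frac12\log\det(I+\Gamma)+O(1)$. Adding the second-phase rates completes the proof. \hfill$\blacksquare$

\section*{Appendix D: Proof of Proposition \ref{prop:kakeya}}

As in \cite{GR}, we use that the linear map $x\mapsto\sum_ix_it^i$ from $\mathbb Z^v$ to $\mathbb Z$ is injective on any given finite set when the integer $t$ is large.

\emph{Achievability.} Let $(X',W')$ be as in (\ref{eq:SD}), with $H(W')>0$. By continuity, we may assume that its probabilities are rational. Let $v$ be a large common denominator. For each sequence of length $v$ whose type is the law of $W'$, choose one companion sequence such that the pair has the law of $(X',W')$ as its joint type. Apply the map above to both sequences.

We obtain a set $\mathcal Z\subset\mathbb Z^2$ of $b=e^{vH(W')-o(v)}$ points with distinct second coordinates. Condition (A) of Lemma~\ref{lem:digits} holds, since the only proper subspace is $\{0\}$. The form $x+g_jw$ takes at most $e^{vH(X'+g_jW')}$ values on $\mathcal Z$, because the corresponding sequences all have the same type. Letting $v\to\infty$ in Lemma~\ref{lem:digits} gives
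\[
d_{\rm sym}\ge1-\frac{\max_jH(X'+g_jW')}{H(W')}.
\]
The supremum of the right side over $(X',W')$ is $1-1/\SD(g)$.

\emph{Converse.} Given a code, let $\bar{\vv X}=\lfloor\vv X\rfloor$, $\bar{\vv W}=\lfloor\vv W\rfloor$ and $\vv V_j=\bar{\vv X}+g_j\bar{\vv W}$. These vectors have finite second moments and hence finite entropies. We first show that
\begin{equation}
H(\bar{\vv W}|M)\le\SD(g)\max_jH(\vv V_j|M).\label{eq:SDcond}
\end{equation}
The linear map above extends (\ref{eq:SD}) to integer vectors with finite support. For vectors with finite entropy, replace the pair by zero outside a large box. This increases the entropy of each linear form by at most the entropy of the indicator of the box, which tends to zero as the box grows. Since entropy is lower semicontinuous, (\ref{eq:SD}) extends to this case too.

Now concatenate independent pairs, one for each value of $M$, each having the corresponding conditional law of $(\bar{\vv X},\bar{\vv W})$. Since $M$ is uniform, (\ref{eq:SD}) for the concatenation gives (\ref{eq:SDcond}).

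The integer vector $\lfloor\vv Y_j-\vv A_j\rfloor-\vv V_j$ has second moment $O(n)$, so $H(\vv V_j|\vv Y_j,M)=O(n)$. Moreover, $I(\vv V_j;\vv Y_j|M)\le I(\vv W;\vv Y_j|M)\le h(\vv Y_j|M)$. With (\ref{eq:single}), this gives
\[
H(\vv V_j|M)\le n(\log\rho-R_j)+O(n).
\]
On the other hand, $H(\bar{\vv W}|M)\ge h(\vv W)\ge n\log\rho$. Substituting in (\ref{eq:SDcond}), we obtain
\[
\min_jR_j\le\Bigl(1-\frac1{\SD(g)}\Bigr)\log\rho+O(1),
\]
as required. \hfill$\blacksquare$

\end{document}
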